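\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}

\begin{document}

\title{The Exact Number of Measurements for Blind Phaseless Short-Time Fourier Transform Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ptychography and in ultra-short pulse characterization, a signal of length $N$ and a window of length $W$ must both be inferred from magnitudes of a short-time Fourier transform. The best known uniqueness result for generic pairs uses about $10(N+W)$ magnitudes. We prove that, for step size $L<W\le N$ and $N\ge\min(2W-1,6L+1)$, the minimal number is exactly $2(N+W-L)-1$. An explicit set of low frequencies attains this number, and every smaller set of measurements fails on an open set of pairs.

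We also treat the periodic transform, for which the best known bound is about $4N+2W$. With $\alpha=\gcd(L,N)$, we show that the minimal number is exactly $2(N+W-\alpha)$ whenever $\alpha<W\le (N+1)/2$. In both models the answer is the number of real parameters modulo trivial ambiguities, plus one.

The main tool concerns phase retrieval for a partially known signal. We show that one spare measurement determines the unknown entries, and also forces a new intensity constraint on the known ones. A single spare measurement can therefore be reused in every short-time section.
\end{abstract}

\section{Introduction}

Many detectors record the intensity of a wave and lose its phase. The resulting inverse problem, phase retrieval, is central to crystallography, optical imaging and laser diagnostics; see the surveys~\cite{shechtman,BEsurvey}. In one dimension the Fourier magnitudes alone leave exponentially many candidate signals~\cite{BP15}, so further information is required.

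Ptychography supplies this information by sliding a localized window along the signal and recording Fourier magnitudes at overlapping positions. The window is rarely known accurately, and is estimated together with the signal~\cite{thibault}. Blind frequency-resolved optical gating leads to the same equations, with a second pulse in the role of the window~\cite{trebino}. In both cases the data are samples of the blind phaseless short-time Fourier transform (STFT).

Bendory, Edidin and Eldar~\cite{BEE} proved that about $10(N+W)$ such samples determine a generic signal $x\in\C^N$ and window $w\in\C^W$, up to trivial ambiguities. For the periodic transform, Bendory, Cheng and Edidin~\cite{BCE} later obtained a bound below $4N+2W$. A pair is described by about $2(N+W)$ real parameters, so both results leave a multiplicative gap. The gap comes from the recursive method: the short-time sections are recovered one after another, and each is given enough measurements to be recovered uniquely.

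This paper closes the gap, including the additive constant, under mild conditions on the lengths. Theorem~\ref{thm:main} shows that $2(N+W-L)-1$ explicit measurements suffice, where $L$ is the step size. Theorem~\ref{thm:periodic} is the periodic counterpart. Theorem~\ref{thm:lower} shows that neither number can be lowered, however the measurements are chosen.

At this sampling rate the recursion is left with several solutions in each section, and only one spare measurement is available to eliminate all the false ones. Section~\ref{sec:spare} explains why one is enough: a spare measurement for a section yields a spare measurement for the preceding section. The proofs are in Section~\ref{sec:proofs} and Appendix~B. Appendix~A lists the standard facts from algebraic geometry that we use.

\section{Problem formulation}\label{sec:model}

Let $1\le L<W\le N$ and $\omega:=e^{-2\pi\iota/N}$. The $m$th \emph{section} of a pair $(x,w)\in\C^N\times\C^W$ and its transform are
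\begin{equation}\label{eq:stft}
y_m[n]:=x[n]\,w[mL-n],\qquad \hat y[k,m]:=\sum_{n\in\mathbb Z}y_m[n]\,\omega^{kn},\qquad 0\le k<N,
\end{equation}
where $w[j]=0$ for $j\notin[0,W-1]$. There are two conventions for the signal.
\begin{itemize}
\item In the \emph{aperiodic model} of~\cite{BEE}, $x[n]=0$ for $n\notin[0,N-1]$. Section $m$ is nonempty when $0\le mL\le N+W-2$.
\item In the \emph{periodic model} of~\cite{BCE}, $x[n+N]=x[n]$. Only the residue of $mL$ modulo $N$ matters, so $L$ may be replaced by $\gcd(L,N)$. In this model we therefore always assume that $L$ divides $N$, and take $0\le m<N/L$.
\end{itemize}
By the \emph{entries} of a section we mean those not forced to vanish by the supports. A \emph{sampling set} is a set $\Omega$ of indices $(k,m)$, fixed independently of $(x,w)$. Its measurements are the numbers $|\hat y[k,m]|$ with $(k,m)\in\Omega$.

The following symmetries were identified in~\cite{BEE,BCE}. The group $G:=S^1\times S^1\times(\C^\times)^L$ acts by
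\begin{equation}\label{eq:action}
x[n]\mapsto\eta_1\eta_2^{\,n}\lambda_n\,x[n],\qquad w[j]\mapsto\eta_2^{\,j}\lambda_{-j}^{-1}\,w[j],
\end{equation}
where the subscripts of $\lambda$ are read modulo $L$. This multiplies $y_m$ by the phase $\eta_1\eta_2^{mL}$. In the aperiodic model the \emph{trivial ambiguities} are generated by $G$ and, if $N=W$, by $(x,w)\mapsto(\overline w,\overline x)$. In the periodic model they are the elements of $G$ with $\eta_2^N=1$. Pairs related by a trivial ambiguity are called \emph{equivalent}. The number of real parameters modulo equivalence is
\begin{equation}\label{eq:D}
D:=\begin{cases}2(N+W-L)-2&\text{in the aperiodic model},\\ 2(N+W-L)-1&\text{in the periodic model}.\end{cases}
\end{equation}

\section{Main results}\label{sec:main}

We use the notion of generic uniqueness from~\cite{BEE}.

\begin{defn}
A pair is \emph{ambiguous} for $\Omega$ if some inequivalent pair has the same measurements. The set $\Omega$ \emph{determines a generic pair} if all ambiguous pairs lie in the zero set of a nonzero polynomial in the real and imaginary parts of $(x,w)$.
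\end{defn}

Note that the competing pair is arbitrary; it is not assumed to be generic.

We next describe the sampling set. In the aperiodic model put
\[
b:=\min\Big(2,\Big\lceil\frac{W-1}{L}\Big\rceil-1\Big),\quad e_1:=bL,\quad e_2:=\min\big(W-1,(b+1)L\big),\quad M:=\Big\lceil\frac{N-1}{L}\Big\rceil .
\]
In the periodic model put $b:=0$, $e_1:=e_2:=W-1$ and $M:=\lceil (N-W+1)/L\rceil$. Under the hypotheses below, sections $b$ and $b+1$ have $e_1+1$ and $e_2+1$ entries. For $b+2\le m\le M$, an entry of $x$ or $w$ is \emph{new} in section $m$ if it occurs there and in none of the sections $b,\dots,m-1$. Let $s_m\le 2L$ be the number of new entries. The set $\Omega^\star$ consists of:
\begin{enumerate}
\item the frequencies $0,\dots,2e_1$ in section $b$, and $0,\dots,2e_2$ in section $b+1$;
\item the frequencies $0,\dots,2s_m-1$ in section $m$, for $b+2\le m\le M$;
\item in the aperiodic model, the index $(0,M+1)$ if section $M+1$ is nonempty, and the index $(2s_M,M)$ otherwise; in the periodic model, the two indices $(2s_M,M)$ and $(2s_M+1,M)$.
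\end{enumerate}
Sections $b$ and $b+1$ involve $e_1+e_2+L+2$ of the $N+W$ unknowns, and each remaining unknown is new exactly once. Hence the first two items contribute $2(N+W-L)-2$ indices, and $|\Omega^\star|=D+1$.

\begin{thm}\label{thm:main}
In the aperiodic model, assume that $N\ge\min(2W-1,\,6L+1)$. Then the $2(N+W-L)-1$ measurements of $\Omega^\star$ determine a generic pair.
\end{thm}

The main theorem of~\cite{BEE} reaches the same conclusion with about $10(N+W)$ measurements. It is stated without a lower bound on $N$, but the frequencies it lists are distinct only when $N\ge 10L-2$. That condition implies ours. Some condition is unavoidable: if $N=W=L+1\ge3$, the whole transform contains at most $N+2$ different magnitudes, whereas $D=2N$.

\begin{thm}\label{thm:periodic}
In the periodic model, assume that $N\ge 2W-1$. Then the $2(N+W-L)$ measurements of $\Omega^\star$ determine a generic pair.
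\end{thm}

The bound of~\cite[Theorem 2.4]{BCE} is about $3N+3W$ for $L=1$ and approaches $4N+2W$ for larger steps. Its proof also begins with fully sampled adjacent sections. It takes $2W-1$ distinct frequencies in each of them, which is possible exactly under our hypothesis. As an illustration, let $(N,W,L)=(1024,128,16)$. The aperiodic bound drops from $10(N+W)=11520$ to $2271$, and the periodic bound from $4167$ to $2272$.

Counting parameters shows that $D$ measurements are necessary. The next result shows that one more is needed.

\begin{thm}\label{thm:lower}
In either model, assume that $N\ge L+2$. If $|\Omega|\le D$, then the pairs that are ambiguous for $\Omega$ contain a nonempty open subset of $\C^N\times\C^W$.
\end{thm}

\begin{corollary}
Under the hypothesis of Theorem~\ref{thm:main}, the smallest sampling set that determines a generic pair has exactly $2(N+W-L)-1$ elements. Under the hypothesis of Theorem~\ref{thm:periodic}, it has exactly $2(N+W-L)$ elements.
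\end{corollary}

The count ``dimension plus one'' is familiar when the measurements themselves are generic. It holds for intensities of generic frames~\cite{BCE06,HRWX}, and for linear measurements drawn generically from an irreducible spanning family~\cite{GGU}. Those results do not apply to a fixed finite family such as~\eqref{eq:stft}. The closest precedents for Theorem~\ref{thm:lower} are Mikhalkin's observation that the amoeba map of a half-dimensional variety has degree zero~\cite{mikhalkin}, and Xu's theorem that $2d-1$ linear intensity measurements never determine almost all vectors in $\C^d$, $d\ge2$~\cite{xu}. Both count preimages by degree theory. Here a second preimage could be a discrete trivial ambiguity, so we argue instead at the boundary of the image. Uniqueness for two-dimensional blind ptychography with complete diffraction patterns is studied in~\cite{FC}.

Our results concern uniqueness only, and give no efficient or stable algorithm. We do not determine the minimal number for periodic windows with $W>(N+1)/2$, or for aperiodic windows with both $W>(N+1)/2$ and $N\le 6L$.

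\section{Phase retrieval with one spare measurement for partially known signals}\label{sec:spare}

Once the earlier sections are fixed, the Fourier samples of a section are affine functions of its $s$ new entries. We study $2s+1$ intensities of such functions. Since the earlier sections will be known only up to finitely many possibilities, we must compare affine functions with different coefficients.

Complex numbers $u_1,\dots,u_s$ are \emph{free} over a field if $u_1,\dots,u_s,\overline u_1,\dots,\overline u_s$ are algebraically independent over it. When no field is named, it is $\Qb$. Let $\K\subset\C$ be algebraically closed and stable under conjugation.

\begin{defn}\label{def:system}
An \emph{affine system} over $\K$ consists of a vector $u\in\C^s$, free over $\K$, and polynomials $\zeta_0,\dots,\zeta_{2s}\in\K[U_1,\dots,U_s]$ of degree one. We write $z_k:=\zeta_k(u)$ and call $a_k:=|z_k|^2$ its \emph{intensities}. The last one is the \emph{spare}.

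The system is of \emph{type I} if $2s<N$ and the following holds. The coefficients of the $\zeta_k$ are polynomials over $\Qb$ in a free vector $\pi$ with entries in $\K$. When $\pi$ is replaced by a suitable rational vector, then up to nonzero constant factors
\begin{equation}\label{eq:typeI}
\zeta_k=P(\omega^k)\ \ (k<2s),\qquad \zeta_{2s}\in\{P(\omega^{2s}),\,U_s\},\qquad\text{where } P(T):=1+\sum_{i=1}^sU_iT^i .
\end{equation}

The system is of \emph{type II} if $\K[u]=\K[z_0,\dots,z_{s-1}]$ and
\begin{equation}\label{eq:typeII}
z_{s+i}=c_i+\sum_{k<s}C_{ik}z_k\ \ (0\le i<s),\qquad z_{2s}=\gamma_*+\sum_{k<s}\gamma_kz_k,
\end{equation}
where $C\in GL_s(\Qb)$ and the $2s+1$ numbers $c_i,\gamma_*,\gamma_k\in\K$ are free.
\end{defn}

Type I will describe sections in which only signal entries are new. Type II will describe sections that also contain new window entries.

\begin{proposition}\label{prop:spare}
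For an affine system of type I or II, the following statements hold.
\begin{enumerate}
\item[(a)] $\K(u,\overline u)$ is algebraic over $\K(a_0,\dots,a_{2s-1})$.
\item[(b)] $\K(u,\overline u)=\K(a_0,\dots,a_{2s})$.
\item[(c)] Suppose that a second affine system $(u',\zeta')$ over $\K$ has the same type and the same intensities. Then for each $k$ there is $\kappa_k\in\K$ with $|\kappa_k|=1$ such that $z_k'=\kappa_kz_k$ or $z'_k=\kappa_k\overline z_k$.
\end{enumerate}
\end{proposition}

For a set $I$ of indices, a \emph{relation} on $I$ is a vector $\alpha\in\K^I$ with $\sum_{k\in I}\alpha_kz_k\in\K$.

\begin{corollary}\label{cor:transfer}
In the situation of Proposition~\ref{prop:spare}(c), suppose that for each system the relations on $I$ form a line. Let these lines be spanned by $\alpha$ and $\alpha'$, with $\alpha_i=\alpha'_i=1$ for some $i\in I$. Then
\[
|\alpha_k|=|\alpha'_k|\quad(k\in I)\qquad\text{and}\qquad \Big|\sum_{k\in I}\alpha_kz_k\Big|=\Big|\sum_{k\in I}\alpha'_kz'_k\Big| .
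\]
\end{corollary}

The last quantity does not involve the new entries and was never measured. It will serve as the spare of the preceding section. This use is modeled on the $1$-extension theorem in rigidity theory~\cite{connelly,JJS}. There, three distances from a new point in the plane force an unmeasured distance between two old points. Proposition~\ref{prop:spare} and Corollary~\ref{cor:transfer} are proved in Section~\ref{sec:proof_spare}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:periodic}}

The hypotheses give $N\ge2e_2+1\ge 2L+1$. In the aperiodic model, $e_2=L$ if $b=0$ and $e_2>bL$ otherwise. Hence $N-1>(b+1)L$ and $M\ge b+2$. In the periodic model $2\le M<N/L$ and $s_M<L$.

\textbf{Step 0: Reduction to free variables.}
The ambiguous pairs form a semialgebraic set, and free pairs are dense. By Appendix~A, it suffices to show that a free pair is not ambiguous. So let $(x,w)$ be free, and let $(x',w')$ have the same measurements on $\Omega^\star$. Primes will denote quantities computed from the second pair. In the aperiodic model the \emph{variables} are the entries of $x$ and $w$.

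In the periodic model we first relax the periodicity. The variables are now the entries of $w$, the numbers $x[1-W],\dots,x[N-W]$, and one more number $\theta$, with the rule $x[n+N]=\theta x[n]$. The number $|\theta|$ is added to the measurements. The whole group $G$ acts on these variables, multiplying $\theta$ by $\eta_2^N$.

To pass to this setting, choose $t\in\C$ such that $(x,w,t)$ is free. In both pairs multiply the $n$th signal entry by $t^n$ and the $j$th window entry by $t^j$, and set $\theta=\theta'=t^N$. Section $m$ is multiplied by $t^{mL}$, so the measurements still agree. The new unprimed variables are free. If the two new lists of variables are related by an element of $G$, then $\theta=\theta'$ forces $\eta_2^N=1$, and the original pairs are equivalent. We work with the relaxed problem from now on.

\textbf{Step 1: The first two sections.}
List the entries of sections $b$ and $b+1$ as
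\[
p_j:=w[j]\,x[bL-j]\quad(0\le j\le e_1),\qquad r_j:=w[j]\,x[(b+1)L-j]\quad(0\le j\le e_2).
\]
They involve the \emph{initial variables} $w[0],\dots,w[e_2]$ and $x[bL-e_1],\dots,x[(b+1)L]$. They satisfy
\begin{equation}\label{eq:ratio}
\frac{w[j+L]}{w[j]}=\frac{r_{j+L}}{p_j},\qquad 0\le j\le e_2-L .
\end{equation}

The vector $(p,r)$ is free. In the aperiodic model, so are the entries of any two consecutive sections $m$ and $m+1$. To see this, regard each entry as an edge joining its two factors. This graph has no cycle: a cycle through $x[n]$ must continue through $w[mL-n]$ to $x[n+L]$, which is impossible for the largest such $n$. On a forest, the products along the edges can be given arbitrary nonzero values. They are therefore algebraically independent functions of the variables, and the claim follows.

Let $\mathcal N$ be the list of the $2L+2$ numbers
\[
w[j],\ \overline{w[j]}\quad(0\le j<L),\qquad w[L]/\overline{w[L]},\qquad x[0]/\overline{x[0]} .
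\]
Let $\mathcal D_{b+1}$ be the list of the $2e_1+2e_2+2$ squared measurements from sections $b$ and $b+1$. We claim that the initial variables and their conjugates are algebraic over $\Qb(\mathcal N,\mathcal D_{b+1})$.

By interpolation, $\mathcal D_{b+1}$ gives the Fourier intensity functions of $p$ and $r$. Thus all $p_i\overline p_j$ and $r_i\overline r_j$ are algebraic; see~\eqref{eq:roots}. By~\eqref{eq:ratio}, so is $|w[L]|^2$, hence so are $w[L]$ and $r_L/p_0$. Consequently the ratio of any two entries of $(p,r)$ is algebraic. Equation~\eqref{eq:ratio} now gives all initial window entries, and then the ratios of the initial signal entries. Finally $p_{bL}=w[bL]x[0]$ gives $|x[0]|^2$, and hence $x[0]$. This proves the claim.

\textbf{Step 2: Each later section is an affine system.}
For $b+1\le m\le M$, let $\K_m\subset\C$ be the algebraic closure of the field generated by the variables in sections $b,\dots,m$ and their conjugates.

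Let $b+2\le m\le M$. The new entries of section $m$ have the form $x[mL-j]$ or $w[mL-j]$ with $0\le j<L$. Each occurs in one entry of $y_m$, multiplied by $w[j]$ or $x[j]$, respectively. Let $S_m$ be the set of these $s_m$ positions. Define
\[
\beta_m(T)=\sum_{k=0}^{s_m}\beta_{m,k}T^k:=\prod_{n\in S_m}(T-\omega^n)
\]
and
\begin{equation}\label{eq:h}
h_m:=\sum_{k=0}^{s_m}\beta_{m,k}\,\hat y[k,m]=\sum_n\beta_m(\omega^n)\,y_m[n].
\end{equation}
The positions of a section are distinct modulo $N$. So the last sum omits the positions in $S_m$ and contains every other entry with a nonzero coefficient.

We make two conventions at the end of the signal. In the aperiodic model, set $\beta_{M+1}:=1$ and $h_{M+1}:=\hat y[0,M+1]$. In the periodic model, write the sum~\eqref{eq:h} for $m=M$ as $h_M+\theta g$, where $\theta g$ collects the positions $n>N-W$. In all cases $h_m\in\K_{m-1}$, and $g\in\K_{M-1}$.

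We define \emph{system $m$} over $\K_{m-1}$ as follows. Its unknowns are the $s=s_m$ new entries. In the periodic model with $m=M$, we add the unknown $\theta$, so that $s=s_M+1$. We take $z_k:=\hat y[k,m]$ for $k<2s$, and
\[
z_{2s}:=\begin{cases}
\theta&\text{if $m=M$, in the periodic model},\\
\hat y[2s,M]&\text{if $m=M$, in the aperiodic model with section $M+1$ empty},\\
h_{m+1}&\text{otherwise}.
\end{cases}
\]
The first $2s$ intensities of every system are measured, and so is the spare of system $M$.

No entry of section $m+1$ is a product of two new entries of section $m$. Indeed, new window entries occur only if $b=2$. Then $m\ge4$, and two new indices add up to more than $2(m-1)L>(m+1)L$. Hence, when $z_{2s}=h_{m+1}$,
\begin{equation}\label{eq:rho}
h_{m+1}=\rho_*+\sum_{n\in S_m}\rho_n\,y_m[n],\qquad \rho_*,\rho_n\in\K_{m-1}.
\end{equation}
Here $\rho_n=\beta_{m+1}(\omega^{n^+})\,y_{m+1}[n^+]/y_m[n]$, where $n^+=n$ for a new signal entry and $n^+=n+L$ for a new window entry.

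\emph{If no window entry is new, the system is of type I.} We have $2s\le2L<N$. Let $\pi$ be the vector of variables in sections $b,\dots,m-1$. Specialize $w[j]$ to $1$ for $j\le 2L-s$ and to $0$ otherwise. Specialize $x[(m-1)L]$ to $1$. If $\theta$ is an unknown, also specialize $x[1-W]$ to $1$. Specialize all other signal variables in $\pi$ to $0$. Section $m$ then consists of $1,U_1,\dots,U_s$ at consecutive positions starting at $(m-1)L$, and of zeros elsewhere. So $\hat y[k,m]$ becomes a nonzero multiple of $P(\omega^k)$. If $z_{2s}=\theta$, it is $U_s$. If $z_{2s}=h_{m+1}$, then $2L-s\le W-1$, and exactly one term of $h_{m+1}$ survives, at position $(m-1)L+s$. That term is a nonzero multiple of $U_s$. This is~\eqref{eq:typeI}.

\emph{If some window entry is new, the system is of type II.} Now the model is aperiodic and $m\ge4$. The Vandermonde matrix $V=(\omega^{kn})_{0\le k<s,\,n\in S_m}$ is invertible. Hence $z_0,\dots,z_{s-1}$ generate $\K_{m-1}[u]$, and~\eqref{eq:typeII} holds with $C=V\operatorname{diag}(\omega^{sn})V^{-1}$. It remains to check that $(c,\gamma)$ is free.

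Besides $S_m$, the section contains the positions $L,\dots,(m-1)L$. It therefore has at least $s+2L+1>2s$ entries. So $z_0,\dots,z_{2s-1}$ are linearly independent forms over $\Qb$ in the entries of $y_m$, and the same is true of $c_0,\dots,c_{s-1}$. Thus $c$ is free.

The positions $n^+$ are distinct, and $\beta_{m+1}(\omega^{n^+})\ne0$. The number $\rho_*$ is a linear form in the other entries of $y_{m+1}$. It is nonzero because it involves $y_{m+1}[2L]=x[2L]w[(m-1)L]$. By Step~1, $(\rho_*,\rho_n)$ is free over $\Qb(y_m,\overline y_m)$. The vector $\gamma$ is its image under an invertible linear map over $\Qb(y_m)$. Hence $(c,\gamma)$ is free.

\textbf{Step 3: The second pair is free and gives the same fields.}
This step adapts a transcendence degree argument from rigidity theory~\cite{JJS}. Let $\mathcal D_m$ consist of $\mathcal D_{b+1}$ and the non-spare intensities of systems $b+2,\dots,m$. By Step~1 and Proposition~\ref{prop:spare}(a), $\K_m$ is algebraic over $\Qb(\mathcal N,\mathcal D_m)$. The length of the list $(\mathcal N,\mathcal D_m)$ is twice the number of variables in sections $b,\dots,m$. It is therefore a transcendence basis of $\K_m$. In particular, if $\nu$ is the total number of variables, then $\mathcal D_M$ consists of $2\nu-2L-2$ algebraically independent real numbers.

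We claim that $x'[0],w'[0],\dots,w'[L]$ are nonzero. Consider the hyperplane in $\C^\nu$ where one of these variables vanishes. A point of it with no other zero coordinate has a finite stabilizer in $G$. Indeed, one of the vectors $x,w$ has nonzero entries at $0,\dots,L$. This forces $\eta_2^L=1$ and determines $\lambda$ from $\eta_1,\eta_2$; a nonzero entry of the other vector then gives $\eta_1=1$. The map $\mathcal D_M$ is constant on orbits, so on the hyperplane it has rank at most $2\nu-2-(2L+2)$. The image of the hyperplane thus lies in a hypersurface defined over $\Qb$. It cannot contain $\mathcal D'_M=\mathcal D_M$, which proves the claim.

We may now apply an element of $G$ to the second pair so that
\begin{equation}\label{eq:gauge}
w'[j]=w[j]\quad(0\le j<L),\qquad w'[L]/w[L]>0,\qquad x'[0]/x[0]>0 .
\end{equation}
Then $\mathcal N'=\mathcal N$ and $\mathcal D'_m=\mathcal D_m$, so $\K'_m\supseteq\K_m$. Counting generators shows that the transcendence degree of $\K'_m$ cannot exceed that of $\K_m$. Hence $\K'_m=\K_m$ for every $m$, and the primed variables are free. So Step~2 applies to both pairs. For each $m$ it gives two systems of the same type over the same field.

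\textbf{Step 4: Backward recursion.}
We show, for $m=M,M-1,\dots,b+2$, that the two systems $m$ have the same intensities and that
\begin{equation}\label{eq:hequal}
|h'_m|=|h_m| .
\end{equation}
For $m=M$ the intensities agree because all of them are measured. Suppose that they agree for some $m$. Modulo $\K_{m-1}$, the numbers $z_0,\dots,z_{s_m-1}$ form a basis of the linear forms in the unknowns; if $\theta$ is an unknown, it is added to this basis. So~\eqref{eq:h} gives the only relation, up to scale, among these basis elements and $z_{s_m}$. In it, $z_{s_m}$ has coefficient $1$. Corollary~\ref{cor:transfer} yields~\eqref{eq:hequal}. If $m>b+2$, this says that the spares of the two systems $m-1$ agree, and the recursion continues.

Corollary~\ref{cor:transfer} gives two further equalities. In the periodic model, $-g$ is the coefficient of $\theta$ in the relation for $m=M$, so
\begin{equation}\label{eq:gequal}
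|g'|=|g| .
\end{equation}
Next, suppose that system $m$ has $z_{2s}=h_{m+1}$. There is a unique relation $z_{2s}-\sum_{k<s}\gamma_kz_k\in\K_{m-1}$. By~\eqref{eq:rho}, the polynomial $\sum_k\gamma_kT^k$ takes the value $\rho_n$ at $\omega^n$ for $n\in S_m$. Lagrange interpolation shows that its top coefficient $\delta_m:=\gamma_{s-1}$ equals $\sum_{n\in S_m}\rho_n/\frac{d\beta_m}{dT}(\omega^n)$. Therefore
\begin{equation}\label{eq:delta}
|\delta'_m|=|\delta_m|,\qquad
\delta_m=\sum_{j:\ x[mL-j]\text{ new}}A_j\frac{w[j+L]}{w[j]}\;+\sum_{j:\ w[mL-j]\text{ new}}B_j\frac{x[j+L]}{x[j]},
\end{equation}
with nonzero constants $A_j,B_j\in\Qb$ depending on $m$.

\textbf{Step 5: The first two sections are unique.}
The \emph{flip} of $p$ is the vector $p^*_j:=\overline p_{e_1-j}$, and $r^*$ is defined likewise. We write $\sim$ for equality up to one phase factor per vector. The following result is proved in Appendix~B.

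\begin{proposition}\label{prop:flip}
Let $(p,r)$ be free, and let $p',r'$ have the same lengths and Fourier intensity functions as $p,r$. Let $\mathcal F$ be a set of rational functions over $\Qb$ in the products $p_i\overline p_j$ and $r_i\overline r_j$, each taking equal values at $(p,r)$ and $(p',r')$. Assume that flipping $r$ alone changes some member of $\mathcal F$. If $e_1>0$, assume the same for flipping $p$ alone. Then $(p',r')\sim(p,r)$ or $(p',r')\sim(p^*,r^*)$. The second case is impossible if flipping both vectors changes some member of $\mathcal F$.
\end{proposition}

The entries of section $b+2$ that involve only initial variables are $x[(b+1)L-j]\,w[j+L]=r_jr_{j+L}/p_j$ for $0\le j\le e_2-L$. This is the quadratic relation between three sections used in~\cite{BEE,BCE}. It follows that $|h_{b+2}|^2$ is a combination, with nonzero coefficients, of the distinct Laurent monomials
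\[
\frac{r_ir_{i+L}\,\overline r_j\overline r_{j+L}}{p_i\overline p_j},\qquad 0\le i,j\le e_2-L .
\]
One of them is $|r_0r_L/p_0|^2$. Flipping $p$, flipping $r$, and flipping both turn it into
\[
|r_0r_L/p_{e_1}|^2,\qquad |r_{e_2-L}r_{e_2}/p_0|^2,\qquad |r_{e_2-L}r_{e_2}/p_{e_1}|^2 .
\]
So these three operations can preserve $|h_{b+2}|^2$ only if $e_1=0$, $e_2=L$, and $e_2=e_1+L$, respectively. We now apply Proposition~\ref{prop:flip} in three cases.

\emph{Case 1: $W=L+1$, aperiodic.} Here $b=e_1=0$ and $e_2=L$. Since $N\ge2L+1$, section $3$ is nonempty, and system $2$ has $z_{2s}=h_3$. Equation~\eqref{eq:delta} reads $\delta_2=A_0r_L/p_0$. Flipping $r$, with or without $p$, changes $|\delta_2|^2$. Hence $(p',r')\sim(p,r)$.

\emph{Case 2: $W=L+1$, periodic.} Here $e_1=e_2=L$, so flipping $p$, or flipping both vectors, changes $|h_2|^2$. We have $ML=N-L$, so $g$ is a nonzero constant times $x[-L]w[0]=p_0p_L/r_L$. Flipping $r$ changes $|g|^2$. By~\eqref{eq:hequal} and~\eqref{eq:gequal}, $(p',r')\sim(p,r)$.

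\emph{Case 3: $W\ge L+2$.} Here $e_1>0$ and $e_2>L$, so each single flip changes $|h_{b+2}|^2$. We obtain $(p',r')\sim(p,r)$, except that $(p',r')\sim(p^*,r^*)$ remains possible when $e_2=e_1+L$. In that event the model is aperiodic and $W>2L$. Moreover, flipping both vectors amounts to exchanging $x[j]$ with $\overline{w[j]}$ for $0\le j\le e_2$.

Suppose that $N>W$. Section $M+1$ is nonempty, because $(M+1)L\le N+2L-2$. So~\eqref{eq:delta} holds for $m=M$. The $2L$ ratios $w[j+L]/w[j]=r_{j+L}/p_j$ and $x[j+L]/x[j]=r_{e_1-j}/p_{e_1-j}$, with $0\le j<L$, are free. For $j=ML-N+1$, the sum $\delta_M$ contains $w[j+L]/w[j]$, because $x[N-1]$ is new. It does not contain $x[j+L]/x[j]$, because there is no window entry $w[N-1]$. Flipping both vectors therefore changes $|\delta_M|^2$, and $(p',r')\sim(p,r)$.

Suppose that $N=W$ and $(p',r')\sim(p^*,r^*)$. Replace $(x',w')$ by the equivalent pair $(\overline{w'},\overline{x'})$, and repeat Steps~3 and~4. The replacement flips both sections, so now $(p',r')\sim(p,r)$.

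\textbf{Step 6: Forward recursion.}
We have $p'=\mu_1p$ and $r'=\mu_2r$ with $|\mu_1|=|\mu_2|=1$. By~\eqref{eq:gauge} and the case $j=0$ of~\eqref{eq:ratio}, $\mu_1=\mu_2$. Then~\eqref{eq:ratio} shows that the initial window entries of the two pairs agree. The initial signal entries thus agree up to the factor $\mu_1$, which equals $1$ by~\eqref{eq:gauge}.

Suppose that the variables in sections $b,\dots,m-1$ agree. Then the two systems $m$ have the same polynomials $\zeta_k$. By Step~4 they have the same intensities. Proposition~\ref{prop:spare}(b) expresses $u$ as a rational function of the intensities over $\K_{m-1}$. Since $u$ and $u'$ are both free over $\K_{m-1}$, the same expression is valid for $u'$. Hence $u'=u$. At $m=M$ all variables agree, which proves both theorems. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $d:=N+W-L\ge3$ and write $D=2d-\tau$, where $\tau=2$ in the aperiodic model and $\tau=1$ in the periodic model. Let $\mathcal P$ be the set of pairs with no zero entry such that $w[0]=\dots=w[L-1]=1$, $x[0]>0$ and, if $\tau=2$, $w[L]>0$. This is a connected real analytic manifold of dimension $D$. By~\eqref{eq:action}, a pair with no zero entry can be moved to exactly one point of $\mathcal P$ by $G$ (if $\tau=2$), or by its subgroup $\eta_2=1$ (if $\tau=1$). That point depends continuously on the pair. It is therefore enough to find an open set of ambiguous points in $\mathcal P$.

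The equivalence classes in $\mathcal P$ are the orbits of a finite group that acts continuously. Let $Z$ be the set of points with nontrivial stabilizer. In the periodic model the group is cyclic and multiplies $w[L]$ by distinct roots of unity, so $Z$ is empty. In the aperiodic model the group is trivial unless $N=W$, when it has order two. A fixed point then satisfies $|x[j+L]/x[j]|=|w[j+L]/w[j]|$ for $j=0,1$. In all cases $\dim Z\le D-2$.

Let $Y(x,w):=(\hat y[k,m])_{(k,m)\in\Omega}$, let $\mu(z):=(|z_i|^2)_{i\in\Omega}$, and let $\Phi:=\mu\circ Y$ on $\mathcal P$. If the maximal rank of $\Phi$ is less than $D$, the constant rank theorem gives an open set of points on fibers of positive dimension. These points are ambiguous. We may thus assume that the maximal rank is $D=|\Omega|$. Since $D>N$, the set $\Omega$ meets at least two sections.

\textbf{Step 1: The image has a boundary hypersurface.}
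Let $X_0\subset\C^D$ be the image under $Y$ of the pairs with no zero entry, and let $X$ be its Zariski closure. The variety $X$ is irreducible. Because $Y$ is invariant under $(\C^\times)^L$, we have $\dim_\C X\le d<D$. The map $\mu$ is proper, so $\mathcal A:=\mu(X)\cap\R_{>0}^D$ is closed in $\R^D_{>0}$. It has interior points by the rank assumption.

Some nonzero polynomial vanishes on $X$. For suitable positive values of the $|z_i|$, one of its terms is larger in modulus than the sum of the moduli of all the others. So $\mathcal A\ne\R^D_{>0}$. The boundary $\partial\mathcal A$ therefore disconnects $\R^D_{>0}$, and has dimension $D-1$.

\textbf{Step 2: Most boundary points are attained.}
The constructible set $X\setminus X_0$ has real dimension at most $2d-2$. It is invariant under the maps $z_{k,m}\mapsto\eta_1\eta_2^{mL}z_{k,m}$, with $\eta_2=1$ if $\tau=1$. These maps preserve $\mu$, and their orbits through points with no zero coordinate have dimension $\tau$. Since $\mu(X_0)=\Phi(\mathcal P)$, we get $\dim(\mathcal A\setminus\Phi(\mathcal P))\le 2d-2-\tau=D-2$. Also $\dim\Phi(Z)\le D-2$.

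By Appendix~A, there is then a relatively open piece $H$ of $\partial\mathcal A$ that is an analytic hypersurface and carries an analytic map $\sigma:H\to\mathcal P\setminus Z$ with $\Phi\circ\sigma=\mathrm{id}$. After shrinking $H$, choose analytic coordinates $(v,t)\in\R^{D-1}\times\R$ on a box around it with $H=\{t=0\}$. Each open half of the box lies inside or outside $\mathcal A$, and at least one lies outside. So we may assume that $t\ge0$ on the part of $\mathcal A$ in the box.

\textbf{Step 3: The map folds.}
The map $v\circ\Phi$ is a submersion along $\sigma(H)$. Near a point of $\sigma(H)$ we can therefore choose analytic coordinates $(v,\epsilon)$ on $\mathcal P$ in which
\[
\Phi(v,\epsilon)=(v,\varphi(v,\epsilon)),\qquad \varphi\ge0,\qquad \varphi(v,0)=0 .
\]
Since $\sigma(H)$ avoids $Z$, we can take the chart so small that distinct points in it are inequivalent. The analytic function $\varphi$ is not identically zero, because $\Phi$ has rank $D$ on a dense set. Choose $(v_1,\epsilon_1)$ with $\varphi(v_1,\epsilon_1)>0$ and $\varphi(v_1,-\epsilon_1)>0$. By the intermediate value theorem, each $(v,t)$ with $v$ near $v_1$ and $t>0$ small has one preimage with $\epsilon>0$ and another with $\epsilon<0$.

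The image of the ambiguous set thus has interior points. That set is semialgebraic, so it has dimension $D$ and contains an open subset of $\mathcal P$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:spare} and Corollary~\ref{cor:transfer}}\label{sec:proof_spare}

Put $R:=\K[u,\overline u]\subset\C$ and $a:=(a_0,\dots,a_{2s-1})$. For each type we prove (a), (b), and the statement
\begin{equation}\label{eq:intrinsic}
\text{the subring $R$ of $\C$ is determined by $\K$ and the numbers $a_0,\dots,a_{2s}$.}
\end{equation}

\textbf{Type I.}
Homogenize the $\zeta_k$ with a variable $U_0$. Let $\tilde\zeta_k$ be the forms with conjugate coefficients, in new variables $\tilde U_0,\dots,\tilde U_s$. Consider the $2s+2$ bilinear forms
\[
U_0\tilde U_0,\quad \zeta_0\tilde\zeta_0,\quad\dots,\quad\zeta_{2s}\tilde\zeta_{2s}
\]
on $\PP^s\times\PP^s$, and the following two properties:
\begin{enumerate}
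\item[(i)] the first $2s+1$ forms have no common zero;
\item[(ii)] the morphism defined by all the forms is birational onto its image.
\end{enumerate}
Property (i) gives a finite morphism to $\PP^{2s}$. Restricting it to $U_0\tilde U_0\ne0$ shows that $R$ is integral over $\K[a]$, which gives (a). Property (ii) gives (b). Since $R$ is a polynomial ring, it is then the integral closure of $\K[a]$ in $\K(a,a_{2s})$. This proves~\eqref{eq:intrinsic}.

Regard $\pi$ and $\overline\pi$ as independent parameters. Property (i) is Zariski open in the parameters, because $\PP^s\times\PP^s$ is projective. Over this open set the morphisms in (ii) form a finite family. A member is birational onto its image exactly when one of its fibers is a single reduced point. This is an open condition, by upper semicontinuity of the length of fibers. Both open sets are defined over $\Qb$, and $\pi$ is free. It therefore suffices to verify (i) and (ii) for the special system~\eqref{eq:typeI}.

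For that system put
\[
Q(T)=\sum_{i=0}^{2s}Q_iT^i:=\Big(\sum_{i=0}^sU_iT^i\Big)\Big(\sum_{i=0}^s\tilde U_iT^{s-i}\Big),\qquad B(T)=\sum_{i=0}^{2s}B_iT^i:=\prod_{k=0}^{2s-1}(T-\omega^k),
\]
and write $q:=U_0\tilde U_0$ and $t:=Q_{2s}$. Up to nonzero constants, the forms are $q$, the values $Q(\omega^k)$ for $k<2s$, and either $Q(\omega^{2s})$ or $U_s\tilde U_s$. We have
\begin{equation}\label{eq:Q}
Q=Q^\flat+tB,\qquad t\,(Q^\flat_0+tB_0)=Q_{2s}Q_0=q\,U_s\tilde U_s,
\end{equation}
where $Q^\flat$ has degree less than $2s$ and interpolates the values $Q(\omega^k)$, $k<2s$. If the first $2s+1$ forms vanish, then $Q^\flat=0$ and $t^2B_0=0$. So $Q=0$, which is impossible. This proves (i).

For (ii), let $\F$ be the field generated over $\Qb$ by all $U_i\tilde U_j$. Let $\E$ be the subfield generated by the $2s+2$ forms, and let $\F_0:=\Qb(Q_0,\dots,Q_{2s})$. We must show that $\E=\F$.

Write $Q=t\prod_{i=1}^{2s}(T+\xi_i)$. The elements $t,\xi_i$ are algebraically independent. The first factor of $Q$ corresponds to a set $I$ of $s$ indices. As in~\eqref{eq:roots}, each $U_i\tilde U_j$ is a polynomial in $t$ and the $\xi_i$, fixed by the permutations that preserve $I$. In particular $q=t\prod_{i\in I}\xi_i$. Different sets $I$ give different products, so Galois theory yields
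\[
\F=\F_0(q),\qquad \operatorname{Tr}_{\F/\F_0}(q)=t\sum_{|I'|=s}\ \prod_{i\in I'}\xi_i=Q_s .
\]
If the last form is $Q(\omega^{2s})$, then $\F_0\subset\E$ by interpolation, and we are done.

Suppose that the last form is $U_s\tilde U_s$. Then $\F=\E(t)$, and~\eqref{eq:Q} is a quadratic equation for $t$ over $\E$. If $t\notin\E$, an automorphism of $\F$ over $\E$ sends $t$ to the other root $t^\dagger=-t-Q_0^\flat/B_0\neq t$. This automorphism preserves $\F_0$ and fixes $q$. It therefore fixes the trace $Q_s=Q^\flat_s+tB_s$, which forces $B_s=0$. But the Gaussian binomial theorem gives
\[
B_s=(-1)^s\omega^{s(s-1)/2}\prod_{i=1}^s\frac{1-\omega^{s+i}}{1-\omega^i},
\]
which is nonzero because $2s<N$. Hence $\E=\F$.

\textbf{Type II.}
We may take $u=(z_0,\dots,z_{s-1})$. We first show that the map $\operatorname{Spec}R\to\mathbb A^{2s}$ given by $a$ has finite fibers outside a closed set of codimension two.

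Let $A:=\left[\begin{smallmatrix}\mathrm{Id}\\ C\end{smallmatrix}\right]$ and $E:=[-C\ \ \mathrm{Id}]$, so that $\ker E$ is the range of $A$. With independent coordinates $Z,\tilde Z\in\C^{2s}$, define
\[
\Psi:\C^{4s}\to\C^{4s},\qquad \Psi(Z,\tilde Z):=\big((Z_k\tilde Z_k)_k,\ EZ,\ \overline E\tilde Z\big).
\]
The kernel of $d\Psi$ consists of the vectors $(Av,\overline A\tilde v)$ for which $(v,\tilde v)$ lies in the kernel of
\[
J:=\big[\operatorname{diag}(\tilde Z)A\quad \operatorname{diag}(Z)\overline A\big].
\]
The determinant $\Delta:=\det J$ is homogeneous linear in each pair $(Z_k,\tilde Z_k)$, so it has no repeated factor. Since $C$ is invertible, $\Delta$ contains both monomials $\prod_{k<s}\tilde Z_kZ_{s+k}$ and $\prod_{k<s}Z_k\tilde Z_{s+k}$. So $\Delta\neq0$, and no coordinate divides it.

Take a general point of an irreducible component $H$ of $\{\Delta=0\}$. There all coordinates are nonzero and $d\Delta\ne0$. Hence $J$ has corank one. Its adjugate is $\binom{v}{\tilde v}\ell^{\mathsf T}$, where $(v,\tilde v)$ and $\ell$ span the right and left kernels. With $f:=Av$ and $\tilde f:=\overline A\tilde v$, we have
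\[
\tilde Z_kf_k+Z_k\tilde f_k=0\quad(0\le k<2s),\qquad d\Delta=\sum_k\ell_k\big(\tilde f_k\,dZ_k+f_k\,d\tilde Z_k\big).
\]
The first equations show that $f_k$ and $\tilde f_k$ vanish together. So $\ell_kf_k\tilde f_k\ne0$ for some $k$.

Now multiply each pair $(Z_k,\tilde Z_k)$ by a number $t_k\in\C^\times$. This connected group of scalings preserves $H$. It multiplies the $k$th row of $J$ by $t_k$, so $(f,\tilde f)$ still spans $\ker d\Psi$. At the new point,
\[
d\Delta(f,\tilde f)=2\Big(\prod_kt_k\Big)\sum_k\frac{\ell_kf_k\tilde f_k}{t_k},
\]
which is nonzero for general $t_k$. At such a point $\{\Delta=0\}$ is smooth, and the restriction of $\Psi$ to it is an immersion. Every positive-dimensional component of a fiber of $\Psi$ lies in $\{\Delta=0\}$. The point is therefore isolated in its fiber.

The points that are not isolated in their fibers form a closed subset of $\{\Delta=0\}$, defined over $\Qb$. It contains no component $H$, so its codimension is at least two. Because $c$ is free, it also has codimension at least two in the affine space $\{EZ=c,\ \overline E\tilde Z=\overline c\}$, whose coordinate ring is $R$. This proves the assertion about finite fibers. It implies (a). It also implies that each prime of height one in $R$ meets $\K[a]$ in a prime of height one.

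Next, let $\K_0\subset\K$ be the algebraic closure of $\Qb(c,\overline c)$. The extension $\K_0(u,\overline u)/\K_0(a)$ is finite, and $\gamma$ is free over $\K_0(u,\overline u)$. Each conjugate $(v,\tilde v)$ of $(u,\overline u)$ over $\K(a)$ is algebraic over $\K_0(a)$. The corresponding conjugate of $a_{2s}$ is
\[
\Big(\gamma_*+\sum_k\gamma_kv_k\Big)\Big(\overline\gamma_*+\sum_k\overline\gamma_k\tilde v_k\Big).
\]
Comparing the coefficients of $\gamma_k\overline\gamma_*$ and $\gamma_*\overline\gamma_k$ shows that distinct $(v,\tilde v)$ give distinct values. So $a_{2s}$ is a primitive element, which is (b).

Finally, let $\mathcal V$ be the set of discrete valuation rings of $\K(a,a_{2s})$ that contain $a_{2s}$ and dominate the localization of $\K[a]$ at some prime of height one. We claim that $R=\bigcap_{O\in\mathcal V}O$, which proves~\eqref{eq:intrinsic}. The localizations of $R$ at its primes of height one belong to $\mathcal V$. So the intersection is contained in $R$.

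Conversely, let $O\in\mathcal V$ have valuation $\operatorname{ord}$ and lie over the prime generated by an irreducible $\chi\in\K[a]$. Suppose that some coordinate of $(u,\overline u)$ has negative order. All these coordinates are integral over $\K_0[a][1/\psi]$ for some nonzero $\psi\in\K_0[a]$. So $\chi$ divides $\psi$. As $\K_0$ is algebraically closed, we may take $\chi\in\K_0[a]$.

The numbers $\gamma,\overline\gamma$ remain algebraically independent over $\K_0[a]/(\chi)$ inside $\K[a]/(\chi)$. The residue field of $O\cap\K_0(u,\overline u)$ is algebraic over the fraction field of $\K_0[a]/(\chi)$. Hence $\gamma,\overline\gamma$ are algebraically independent over that residue field too. No cancellation of lowest-order terms can therefore occur in $z_{2s}=\gamma_*+\sum_{k<s}\gamma_kz_k$ or in its conjugate. Thus
\[
\operatorname{ord}(a_{2s})=\min\{0,\operatorname{ord}z_0,\dots,\operatorname{ord}z_{s-1}\}+\min\{0,\operatorname{ord}\overline z_0,\dots,\operatorname{ord}\overline z_{s-1}\}<0 .
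\]
This contradicts $a_{2s}\in O$. Hence $R\subset O$, and the claim follows.

\textbf{Proof of (c).}
By~\eqref{eq:intrinsic}, the two systems have the same ring $R$. In it, $z_k\overline z_k=z'_k\overline{z'_k}$ are two factorizations into irreducible elements. Unique factorization gives $z'_k=\kappa_kz_k$ or $z'_k=\kappa_k\overline z_k$ with $\kappa_k\in\K$. Taking moduli gives $|\kappa_k|=1$.

\textbf{Proof of Corollary~\ref{cor:transfer}.}
Split $\sum_{k\in I}\alpha'_kz'_k$ into two parts according to the two alternatives in (c). One part lies in $\K[u]$, the other lies in $\K[\overline u]$, and their sum lies in $\K$. So each part lies in $\K$. The part containing the index $i$ is then a relation whose $i$th coefficient is $1$, and must be all of $\alpha'$. Consequently either $(\alpha'_k\kappa_k)_k$ or its conjugate is a relation for the first system. Its $i$th coefficient has modulus one, so it equals $\alpha$ times a number of modulus one. Both conclusions follow. \hfill$\square$

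\appendix

\subsection{Necessary background on algebraic geometry}

We use the following facts about semialgebraic sets; see~\cite{BCR}.
\begin{itemize}
\item Sets defined by first-order formulas in polynomial equations and inequalities are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. If the set is defined over the real algebraic numbers, the polynomial can be chosen over them.
\item Semialgebraic maps do not increase dimension. If all nonempty fibers have dimension at least $\tau$, the dimension drops by at least $\tau$.
\item A surjective semialgebraic map has a semialgebraic right inverse. The domain of a semialgebraic map is a finite union of analytic manifolds on each of which the map is analytic.
\item The boundary of a semialgebraic subset of $\R^D$ has dimension less than $D$. A closed semialgebraic subset of codimension at least two does not disconnect a connected open set.
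\end{itemize}
We also use the following facts from algebraic geometry and commutative algebra; see~\cite{hartshorne,matsumura}.
\begin{itemize}
\item The image of a morphism of varieties is constructible. The points that are not isolated in their fibers form a closed set.
\item Sections of an ample line bundle on a projective variety with no common zero define a finite morphism. The length of the fibers of a finite morphism is upper semicontinuous on the target.
\item A polynomial ring over a field is integrally closed. It is the intersection of its localizations at primes of height one, and these are discrete valuation rings. A finite extension of valued fields induces an algebraic extension of residue fields.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:flip}}

We use the classical description of Fourier ambiguities by choices of roots~\cite{BP15}. Its use for proving generic uniqueness under side constraints goes back to~\cite{BP18,edidin}.

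For $p\in\C^{e+1}$, the Fourier intensity function is equivalent to the polynomial
\[
\Big(\sum_{j=0}^ep_jT^j\Big)\Big(\sum_{j=0}^e\overline p_jT^{e-j}\Big)=t\prod_{i=1}^{2e}(T+\xi_i).
\]
Let $I$ index the $e$ roots of the first factor, and let $\sigma_j$ denote the $j$th elementary symmetric function. Then
\begin{equation}\label{eq:roots}
p_i\overline p_j=t\,\sigma_{e-i}(\xi_I)\,\sigma_j(\xi_{I^c}).
\end{equation}
A vector $p'$ with the same intensity function satisfies~\eqref{eq:roots} with another set $I'$ of $e$ indices. If $I'=I$ then $p'\sim p$, and if $I'=I^c$ then $p'\sim p^*$.

Apply this to $p$ and to $r$, with index sets $I_1$ and $I_2$. The vector $(p,r)$ is free, and every polynomial of degree $2e$ is a product of two of degree $e$. Hence the two leading coefficients and all the roots are algebraically independent. By~\eqref{eq:roots}, the members of $\mathcal F$ are rational functions of these independent quantities. The product of symmetric groups $\mathfrak S_{2e_1}\times \mathfrak S_{2e_2}$ acts by permuting the roots. Let $\Gamma$ be the subgroup that fixes every member of $\mathcal F$. It contains $\operatorname{Stab}(I_1)\times\operatorname{Stab}(I_2)$.

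Choose a pair of permutations carrying $(I_1,I_2)$ to $(I'_1,I'_2)$. The assumed equalities hold at algebraically independent arguments, so they are identities of rational functions. This pair of permutations therefore belongs to $\Gamma$. Conjugating by it shows that $\Gamma$ also contains $\operatorname{Stab}(I'_1)\times\operatorname{Stab}(I'_2)$.

Suppose that $I'_1$ is neither $I_1$ nor $I_1^c$. Then $e_1>0$, and $I_1'$ meets both of these sets. So $\operatorname{Stab}(I'_1)$ contains a transposition of an element of $I_1$ with an element of $I_1^c$. This transposition and $\operatorname{Stab}(I_1)$ generate $\mathfrak S_{2e_1}$. Hence $\Gamma\supseteq \mathfrak S_{2e_1}\times\{1\}$, and flipping $p$ alone fixes every member of $\mathcal F$. This contradicts the hypothesis. Thus $I'_1\in\{I_1,I_1^c\}$, and likewise $I'_2\in\{I_2,I_2^c\}$.

Up to phase, each of the two vectors is therefore either unchanged or flipped. The hypotheses exclude a flip of $r$ alone. They also exclude a flip of $p$ alone, unless $e_1=0$, in which case $p^*\sim p$. This leaves $(p',r')\sim(p,r)$ or $(p',r')\sim(p^*,r^*)$. In the second case, flipping both vectors fixes every member of $\mathcal F$. \hfill$\square$

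\end{document}
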